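# A Cube-Root Law for the Minimum Signal Strength of Difference-of-Convex (DC) Algorithms with Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, difference-of-convex (DC) algorithms solve a sequence of LASSO-type problems. We ask how large the $s$ nonzero coefficients must be for $T$ such problems to find all of them. We assume Gaussian noise of known variance $\sigma^2$ and a design with the restricted isometry property of order a constant multiple of $s$. The existing sufficient condition is of order $s^{1/(2T)}\lambda$, where $\lambda\asymp\sigma\sqrt{\log p/n}$. We show that, for fixed $T$, order $s^{1/(3T)}\lambda$ suffices to obtain the oracle estimator at any fixed confidence level, if noise of a random magnitude is added to the response. In particular, a single LASSO needs the cube root of the sparsity in place of the usual square root.

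We prove a matching lower bound for all schemes that give the variables not yet selected a common $\ell_1$ weight, no smaller than $\lambda$ rescaled for the added noise. Within this class the added noise is indispensable. Without it, no tuning rule improves the exponent $1/(2T)$, even a rule that knows the true parameter. For a single LASSO with the best possible tuning and no added noise, the threshold is of order $s^{1/3}\lambda+\sigma\sqrt{s/n}$.

*MSC subject classifications:* Primary 62J07; secondary 62J05, 90C26.

*Keywords:* high-dimensional sparse regression, DC algorithm, oracle estimator, variable screening, lower bound.

## 1. Introduction

Non-convex penalties are used in sparse estimation because they remove the bias of the LASSO. In practice they are handled by solving a few convex problems, and some bias is left when the computation stops. This remaining bias determines how small a coefficient can be detected. We study the tradeoff between the number of convex problems and the size of the smallest coefficient.

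### 1.1. Signal strength for the LASSO and its iterations

Consider the model
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ is fixed and $S=\operatorname{supp}(\beta^*)$ has at most $s$ elements. Let $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. The oracle estimator $\beta^O$ is the least squares fit on $S$.

Under restricted eigenvalue conditions, the LASSO with $\lambda\asymp\sigma\sqrt{\log p/n}$ selects every variable in $S$ when $\beta_{\min}\gtrsim\sqrt s\,\lambda$ [3, 4]. Under a condition of the same order, Fan, Xue and Zou [10] show that one further step of the local linear approximation (LLA) [23] gives $\beta^O$. Their result covers SCAD [8] and MCP [20].

T. Zhang [21, Theorem 1] allows more steps under a sparse eigenvalue condition. His theorem yields exact support recovery at step $T+1$ when $\beta_{\min}\gtrsim s^{1/(2T)}\lambda$. It is the best tradeoff that we know of for these algorithms, and the closest earlier work to ours. Related multi-stage analyses appear in [2, 9]. The lower bounds in [6, 22] concern the estimation or prediction error of penalized estimators, rather than the number of steps.

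### 1.2. The DC framework and our results

Building on [1], Cao, Huo and Pang [5] treat these penalties together in the form $\lambda\|\beta\|_1-h_\lambda(\beta)$, with $h_\lambda$ convex. Their Theorem 4.3 identifies certain directional-stationary solutions with $\beta^O$. For SCAD and MCP, its signal condition is $\beta_{\min}\gtrsim\lambda$. Their Section 6 suggests that the one-step and two-step guarantees for LLA carry over to the DC algorithm (DCA). They also point out that the formulation is scale invariant for most of these penalties.

We determine how far guarantees with a fixed number of steps can be improved in this framework. Neither the choice of $h_\lambda$ nor the tuning improves the exponent $1/(2T)$. However, scale invariance can be combined with added noise to reach the exponent $1/(3T)$, and this is the limit. Table 1 gives a summary.

| Schemes | $T=1$ | Any fixed $T$ |
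|---|---|---|
| Tuning fixed in advance | $s^{1/2}\lambda$ | $s^{1/(2T)}\lambda$ |
| Arbitrary tuning | $s^{1/3}\lambda+s^{1/2}\sigma/\sqrt n$ | between $s^{1/(2T)}\sigma/\sqrt n$ and $s^{1/(2T)}\lambda$ |
| Arbitrary tuning and added noise | $s^{1/3}\lambda$ | $s^{1/(3T)}\lambda$ |

*Table 1. The order of $\beta_{\min}$ that is necessary and sufficient for selecting all of $S$ within $T$ stages, in the worst case over designs satisfying Assumption 3.1. The schemes are those of Definition 3.1, with floor $\lambda=14\sigma\sqrt{\log p/n}$. We take $s$ large, $p\ge4000s$ and $n\gtrsim s\log p$. Constants may depend on $T$ and on the confidence level.*

The last two rows are our main contribution, and the first row is a benchmark. The upper bounds in these two rows rest on an integral inequality for the LASSO along a ray of signal amplitudes. The lower bounds use designs indexed by a tree, along which a scheme advances by at most one level per stage on some branch. They are lower bounds for a class of algorithms, and are not information-theoretic.

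Several ingredients come from earlier work:

- Adding noise to obtain independent copies of a Gaussian response is used in selective inference and data fission [11, 14, 15].
- Leaving detected variables unpenalized is the idea of iterative support detection [18]. Screening followed by cleaning is studied in [19].
- The randomized LASSO [12] draws a separate weight for each variable in order to control false selections. We randomize one global scale in order to avoid omissions.
- Our tree is inspired by the chain examples for first-order methods [13].

### 1.3. Notations

We write $\sigma_n=\sigma/\sqrt n$ and $x_+=\max\{x,0\}$. For an index set $A$, $X_A$ is the corresponding submatrix and $P_A$ is the orthogonal projection onto its column space. We put $P_A^\perp=I-P_A$. The symbol $\partial$ denotes the convex subdifferential.

### 1.4. Organization

Section 2 reviews the algorithms and some basic facts. Section 3 defines the class of schemes and lists the assumptions. Sufficient conditions are given in Section 4 and lower bounds in Section 5. Section 6 concludes. All proofs are in the Appendix.

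## 2. DC algorithms and related basic properties

### 2.1. DCA and LLA

As in [5], let $h_\lambda$ be separable, even and convex, with $h_\lambda'(0)=0$ and $|h_\lambda'|\le\lambda$. Starting from $\beta^0=0$, DCA computes
$$\beta^t\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1-\langle\nabla h_\lambda(\beta^{t-1}),\beta\rangle\Big\}. \tag{2.1}$$
LLA uses the penalty $\sum_j\{\lambda-h'_\lambda(|\beta_j^{t-1}|)\}|\beta_j|$ instead. In both cases $\beta^1$ is the LASSO, and a variable that has never been selected carries the penalty $\lambda|\beta_j|$.

### 2.2. Properties of the LASSO

The LASSO residual is the Euclidean projection of the response onto a closed convex set [16]. It is therefore unique and 1-Lipschitz in the response. The next lemma is a version of standard bounds [3].

**Lemma 2.1.** *Let $m\ge1$, and let $Z$ be a matrix with $n$ rows such that*
$$\tfrac12\|v\|_2^2\le\|Zv\|_2^2/n\le\tfrac32\|v\|_2^2\quad\text{whenever }\|v\|_0\le1600m. \tag{2.2}$$

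*(i) If $\|v\|_1\le4\sqrt m\|v\|_2$, then $\|Zv\|_2^2/n\ge\|v\|_2^2/4$.*

*(ii) Let $\|u\|_0\le m$ and $\|Z^\top e\|_\infty/n\le\lambda/2$. The LASSO solution $\hat u$ with response $Zu+e$ and level $\lambda$ is unique, and $\|\hat u-u\|_2\le6\lambda\sqrt m$. The vector $z=Z^\top(Zu+e-Z\hat u)/(n\lambda)$ satisfies*
$$\|\hat u\|_0\le|\{j:|z_j|=1\}|\le54m,\qquad|\{j:|z_j|\ge3/4\}|\le216m.$$

We also use Gaussian concentration. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF>x)\le e^{-x^2/(2L^2)}$ for $x>0$.

## 3. Formulation and assumptions

### 3.1. Formulation

Our class of schemes keeps only one feature of DCA and LLA: their treatment of variables that have not been selected.

**Definition 3.1.** A *scheme with floor $\lambda$* is a random sequence $(y_t,\lambda_t,\beta^t)_{t\ge1}$ with two properties. Put $A_0=\emptyset$ and $A_t=A_{t-1}\cup\operatorname{supp}(\beta^t)$.

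1. For every $j\notin A_{t-1}$,
$$\tfrac1nX_j^\top(y_t-X\beta^t)\in\lambda_t\,\partial|\beta_j^t|. \tag{3.1}$$
2. We have $y_t=X\beta^*+r_t\epsilon_t$ and $\lambda_t\ge r_t\lambda$, where $r_t\ge1$ is random and $\epsilon_t$ has marginal distribution $N(0,\sigma^2I_n)$.

The scheme is *unperturbed* if $y_t=y$ and $r_t=1$ for all $t$. It is *prescheduled* if, in addition, the $\lambda_t$ are fixed before $X$ and $y$ are given. It *screens in $T$ stages* if $S\subseteq A_T$.

**Remark 3.1.** The values of $\beta^t$ on $A_{t-1}$ are arbitrary. These values and the levels $\lambda_t$ may depend on all the data, and even on $\beta^*$. The class thus contains DCA and LLA for every $h_\lambda$ in Section 2.1, with penalties that may change between stages and with any tuning rule that respects the floor. Refits on variables already selected do not change $A_t$ and need not be counted as stages. The class excludes dense initial estimators and unequal weights on unselected variables.

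### 3.2. Scale invariance

Multiplying the response and the level of a LASSO by the same positive number does not change its support. The level $\lambda/\theta$ on the response $X\beta^*+\epsilon$ is therefore equivalent to the level $\lambda$ on $\theta X\beta^*+\theta\epsilon$.

If we first raise the noise standard deviation to $\sigma/\theta$, the equivalent response is distributed as $\theta X\beta^*+\epsilon$. So tuning rescales the signal and the noise together, while added noise lets us rescale the signal alone.

### 3.3. Assumptions on the design matrix and the tuning parameter

We say that $X$ satisfies $\mathrm{RIP}(d,\delta)$ if its columns have norm $\sqrt n$ and
$$(1-\delta)\|v\|_2^2\le\|Xv\|_2^2/n\le(1+\delta)\|v\|_2^2\quad\text{whenever }\|v\|_0\le d.$$

**Assumption 3.1.** $X$ satisfies $\mathrm{RIP}(2000s,1/2)$.

**Assumption 3.2.** $p\ge\max\{s,2\}$ and $\lambda\ge14\sigma\sqrt{\log p/n}$.

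No irrepresentable or mutual incoherence condition is imposed. We have not optimized the constants.

## 4. Sufficient conditions on the signal strength

### 4.1. A benchmark for DCA

We first record the analogue of [21, Theorem 1] for the iteration (2.1).

**Proposition 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. Run (2.1) with the MCP, $h'_\lambda(x)=\operatorname{sign}(x)\min\{|x|/\gamma,\lambda\}$, where $\gamma=16s^{1/(2T)}$. If $\beta_{\min}\ge2\gamma\lambda$, then $S\subseteq A_T$ and $\beta^{T+1}=\beta^O$ with probability at least $1-1/p$.*

### 4.2. Missed variables at a typical amplitude

The following deterministic result is the source of the cube root.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, $\beta_{\min}\ge B\lambda$ with $B>0$, and $e$ is any vector with $\|X^\top e\|_\infty/n\le\lambda/2$. Let $M(\theta)$ be the number of variables in $S$ missed by the LASSO with response $\theta X\beta^*+e$ and level $\lambda$. Then*
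$$\sup_{1/2\le\theta\le1}M(\theta)\le\frac{144s}{B^2},\qquad 2\int_{1/2}^1M(\theta)\,d\theta\le\frac{1152s}{B^3}.$$

The first bound is the usual consequence of the $\ell_2$ error. The second gains a factor of order $B$.

Informally, the bias is large enough to cancel about $s/B^2$ coefficients. A coefficient is missed only if the cancellation is accurate to order $\lambda$, and this happens for a fraction of order $1/B$ of the amplitudes. The proof in Appendix B.2 handles the interaction between variables through a monotone function of the dual solution.

### 4.3. A DC algorithm with added noise

Theorem 4.1 and Section 3.2 lead to the following procedure. Put $\bar\sigma=\sqrt{T+1}\,\sigma$ and $\bar\lambda=\sqrt{T+1}\,\lambda$.

**Algorithm 1 (known $\sigma$).**

1. Draw $\omega_1,\dots,\omega_{T+1},\omega_1',\dots,\omega_T'$ from $N(0,\bar\sigma^2I_n)$ and $\theta_1,\dots,\theta_T$ uniformly from $[1/2,1]$, all independently. Let $\bar\omega$ be the average of the $\omega_t$. Set $\tilde y_t=y+\omega_t-\bar\omega$ and $A_0=\emptyset$.
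2. For $t=1,\dots,T$, set $y_t=\tilde y_t+(\theta_t^{-2}-1)^{1/2}\omega_t'$ and compute
$$\beta^t\in\arg\min_\beta\Big\{\frac1{2n}\|y_t-X\beta\|_2^2+\frac{\bar\lambda}{\theta_t}\sum_{j\notin A_{t-1}}|\beta_j|\Big\},\qquad A_t=A_{t-1}\cup\operatorname{supp}(\beta^t).$$
3. Regress $\tilde y_{T+1}$ on $X_{A_T}$. Keep the variables whose coefficients exceed $\bar\lambda$ in absolute value.
4. Return $\beta^{T+1}$, the least squares fit of the original response $y$ on the kept variables.

**Theorem 4.2.** *Algorithm 1 is a scheme with floor $\lambda$. Suppose Assumptions 3.1 and 3.2 hold and, for some $L\ge17$,*
$$\beta_{\min}\ge L\sqrt{T+1}\;s^{1/(3T)}\lambda.$$
*Then, with probability at least $1-(11/L)^{3T}-(T+1)/p$,*
$$S\subseteq A_T,\qquad|A_T|\le108s,\qquad\beta^{T+1}=\beta^O.$$

The guarantee holds for every $X$ and $\beta^*$ satisfying the assumptions. On the event above, the added noise causes no loss of efficiency, because the output is the oracle estimator for the original data.

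### 4.4. Random tuning without added noise

For a single LASSO, randomizing only the level removes the factor $\sqrt{\log p}$ from the square-root term.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.2 hold and, for some $L\ge1$,*
$$\beta_{\min}\ge\max\{Ls^{1/3}\lambda,\ 90\sigma\sqrt{s/n}\}.$$
*Let $\theta$ be uniform on $[1/2,1]$ and independent of $y$. With probability at least $1-(14/L)^3-225/p$, the LASSO with response $y$ and level $\lambda/\theta$ selects at most $54s$ variables, including all of $S$.*

## 5. Lower bounds on the signal strength

### 5.1. Optimality of the exponents

We say that $(X,\beta^*)$ *defeats* a scheme with floor $\lambda$ if, with probability at least
$$1-10Ts\exp\{-\lambda^2/(32\sigma_n^2)\},$$
we have $S\not\subseteq A_T$ and $\beta^t\ne\beta^O$ for all $t\le T+1$. Under Assumption 3.2 and for $T\le s$, this probability is at least $1-10p^{-4}$.

**Theorem 5.1.** *For every $\delta\in(0,1/2]$ there are constants $c,C>0$ with the following property. Let*
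$$T\ge1,\quad s\ge C^T,\quad d\ge s,\quad p\ge2d,\quad n\ge Cd\log p,\quad\lambda\ge4\sigma_n.$$
*For each statement below there is a pair $(X,\beta^*)$, with $X$ satisfying $\mathrm{RIP}(d,\delta)$ and $|S|\le s$, for which the statement holds.*

*(a) $\beta_{\min}\ge cs^{1/(3T)}\lambda$, and the pair defeats every scheme with floor $\lambda$.*

*(b) $\beta_{\min}\ge cs^{1/(2T)}\sigma/\sqrt n$, and the pair defeats every unperturbed scheme with floor $\lambda$.*

*(c) For levels $\lambda_1,\dots,\lambda_T\ge\lambda$ given in advance, $\beta_{\min}\ge cs^{1/(2T)}\lambda$, and the pair defeats every prescheduled scheme with floor $\lambda$ that uses these levels.*

Take $d=2000s$ and $\delta=1/2$. For fixed $T$, part (a) matches Theorem 4.2 and part (c) matches Proposition 4.1. For $T=1$, parts (a) and (b) together match Theorem 4.3. This establishes Table 1.

In (a), groups of true variables are hidden by the shrinkage bias of other true variables. A given group stays hidden only for a narrow range of $\lambda_t$, so the tree has a branch for each range. These extra branches account for the change from $2T$ to $3T$.

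In (b), some null variables lie exactly on the boundary of being selected. Each enters only when its noise has one particular sign, which creates a bias of order $\sigma_n$. This bias does not depend on $\lambda_t$, so tuning cannot move it.

**Corollary 5.1.** *Fix $T$, let $s\to\infty$, and suppose $p\ge4000s$ and $\log p=o(s^{1/(3T)})$. Let $n\ge C's\log p$ for a sufficiently large constant $C'$, and let $\lambda=14\sigma\sqrt{\log p/n}$. There are models satisfying Assumption 3.1 on which Algorithm 1 returns $\beta^O$ with probability tending to one, while every unperturbed scheme with floor $\lambda$ screens in $T$ stages with probability tending to zero.*

Indeed, the pair in Theorem 5.1(b) satisfies the condition of Theorem 4.2 with $L\asymp s^{1/(6T)}/\sqrt{\log p}\to\infty$.

### 5.2. Smaller tuning parameters

The floor plays the role of the condition $\lambda\ge2\|X^\top\epsilon\|_\infty/n$ in [5, Theorem 4.1]. In very high dimensions it can be replaced by a bound on the number of selected variables.

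**Proposition 5.1.** *In Theorem 5.1, let $n$ be sufficiently large, $p\ge n^3$ and $\lambda=\frac15\sigma\sqrt{\log p/n}$. The pair in (a) can be chosen so that every scheme with floor zero satisfies*
$$\mathbb P(S\subseteq A_T\text{ and }|A_T|\le d)\le10Ts\,p^{-1/800}+Te^{-n/64}.$$
*The same holds in (b) for unperturbed schemes with floor zero.*

The right side tends to zero when $n\to\infty$ and $\log p/\log s\to\infty$.

## 6. Conclusions

For restricted isometry designs and Gaussian noise of known variance, the best signal threshold for a fixed number $T$ of stages in the class of Definition 3.1 has order $s^{1/(3T)}\lambda$. Added noise attains it. Changes of penalty and tuning alone leave the exponent at $1/(2T)$.

Some questions remain. For unperturbed schemes with $T\ge2$, our upper and lower bounds differ by a factor of at most order $\sqrt{\log p}$. We do not know whether the factor $\sqrt{T+1}$ in Theorem 4.2 is needed. Finally, Theorem 4.1 makes no distributional assumption, whereas Algorithm 1 uses both normality and the value of $\sigma$.

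## References

1. Ahn, M., Pang, J.-S. and Xin, J. (2017). Difference-of-convex learning: directional stationarity, optimality, and sparsity. *SIAM J. Optim.* **27**.
2. Bi, S., Yang, Y. and Pan, S. (2024). Sparse linear regression: sequential convex relaxation, robust restricted null space property, and variable selection. arXiv:2411.01237.
3. Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**.
4. Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data.* Springer.
5. Cao, S., Huo, X. and Pang, J.-S. (2018). A unifying framework of high-dimensional sparse estimation with difference-of-convex (DC) regularizations. arXiv:1812.07130.
6. Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**.
7. Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* **32**.
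8. Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**.
9. Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**.
10. Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**.
11. Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* **120**.
12. Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. Ser. B* **72**.
13. Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
14. Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* **25**.
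15. Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46**.
16. Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.
17. Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications.* Cambridge Univ. Press.
18. Wang, Y. and Yin, W. (2010). Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.* **3**.
19. Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**.
20. Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.
21. Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**. arXiv:1106.0565.
22. Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**.
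23. Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**.

## Appendix A. Proofs in Section 2

### A.1. Proof of Lemma 2.1

(i) Sort the coordinates of $v$ by decreasing magnitude and split them into blocks $J_0,J_1,\dots$ of size $1600m$. Then
$$\sum_{i\ge1}\|v_{J_i}\|_2\le\frac{\|v\|_1}{40\sqrt m}\le\frac{\|v\|_2}{10}.$$
Hence $\|Zv\|_2/\sqrt n\ge(0.9\sqrt{1/2}-0.1\sqrt{3/2})\|v\|_2\ge\|v\|_2/2$.

(ii) Let $U=\operatorname{supp}(u)$ and $\Delta=\hat u-u$, for any solution $\hat u$. Since $z\in\partial\|\hat u\|_1$,
$$\|Z\Delta\|_2^2/n=\langle Z^\top e/n-\lambda z,\Delta\rangle\le\tfrac32\lambda\|\Delta_U\|_1-\tfrac12\lambda\|\Delta_{U^c}\|_1.$$
Thus $\|\Delta\|_1\le4\sqrt m\|\Delta\|_2$. Part (i) gives $\|\Delta\|_2\le6\lambda\sqrt m$, and then $\|Z\Delta\|_2^2/n\le9\lambda^2m$.

Suppose $|z_j|\ge1/2+\tau$ on a set $J$ with $|J|\le1600m$. Then
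$$|J|\tau^2\lambda^2\le\|Z_J^\top Z\Delta/n\|_2^2\le\tfrac{27}2\lambda^2m.$$
The choices $\tau=1/2$ and $\tau=1/4$ give the two counts. All solutions share the same residual and the same $z$. The columns with $|z_j|=1$ are linearly independent by (2.2), so the solution is unique. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Proposition 4.1

Let $\xi^O=X^\top(y-X\beta^O)/n$, which vanishes on $S$. Its coordinates are centered Gaussians with variance at most $\sigma_n^2$. Those of $\beta^O-\beta^*$ have variance at most $2\sigma_n^2$. So, with probability at least $1-1/p$,
$$\|\xi^O\|_\infty\le\lambda/2,\qquad\|\beta^O-\beta^*\|_\infty\le\lambda.$$
On this event $\nabla h_\lambda(\beta^O)=\lambda\operatorname{sign}(\beta^O)$.

Put $\Delta^t=\beta^t-\beta^O$ and $\chi^t=\nabla h_\lambda(\beta^t)-\nabla h_\lambda(\beta^O)$. The first-order condition for (2.1) and the monotonicity of $\partial|\cdot|$ give
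$$\|X\Delta^t\|_2^2/n+\tfrac\lambda2\|\Delta^t_{S^c}\|_1\le\langle\chi^{t-1},\Delta^t\rangle. \tag{B.1}$$
If $\|\chi^{t-1}\|_2\le\lambda\sqrt s$, then $\|\Delta^t\|_1\le3\sqrt s\|\Delta^t\|_2$, and Lemma 2.1(i) yields $\|\Delta^t\|_2\le4\|\chi^{t-1}\|_2$. Also, $\|\chi^0\|_2\le\lambda\sqrt s$ and $\|\chi^t\|_2\le\|\Delta^t\|_2/\gamma$. By induction,
$$\|\Delta^T\|_2\le\gamma\lambda(4/\gamma)^T\sqrt s\le\gamma\lambda/4.$$

On $S$, the entries of $\beta^T$ therefore have the signs of $\beta^O$ and magnitudes at least $\gamma\lambda$. It follows that $S\subseteq A_T$, $\chi^T_S=0$ and $\|\chi^T\|_\infty\le\lambda/4$. Now (B.1) forces $\Delta^{T+1}_{S^c}=0$ and $X\Delta^{T+1}=0$, so $\Delta^{T+1}=0$. ∎

### B.2. Proof of Theorem 4.1

We prove a more general statement, in which the noise may vary with $\theta$.

**Lemma B.1.** *Let $Z$ satisfy (2.2). Let $u$ have support $U$ with $|U|\le m$, and let $|u_j|\ge B\lambda$ on $U$. Suppose $\|Z^\top(e_0+\theta e_1)\|_\infty/n\le\lambda/2$ for all $\theta\in[1/2,1]$. Let $E(\theta)$ be the support of the LASSO with response $\theta Zu+e_0+\theta e_1$ and level $\lambda$. With projections taken with respect to $Z$, put*
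$$M(\theta)=|U\setminus E(\theta)|,\qquad\psi(\theta)=P_{E(\theta)}^\perp Zu/\sqrt n.$$
*Then*
$$M(\theta)\le144m/B^2,\qquad\|\psi(\theta)\|_2^2\ge\tfrac12B^2\lambda^2M(\theta), \tag{B.2}$$
$$\int_{1/2}^1\Big\{\|\psi(\theta)\|_2^2+\frac{\langle\psi(\theta),e_1\rangle}{\sqrt n}\Big\}\,d\theta\le\frac{288\lambda^2m}{B}. \tag{B.3}$$

*Proof.* Let $\hat u(\theta)$ and $z(\theta)$ be as in Lemma 2.1, applied with the signal $\theta u$. Let $V(\theta)$ be the set of $j\in U$ with $\operatorname{sign}\hat u_j(\theta)\ne\operatorname{sign}u_j$. On this set $|\hat u_j(\theta)-\theta u_j|\ge|u_j|/2$. Therefore
$$\sum_{j\in V(\theta)}u_j^2\le144\lambda^2m,\qquad\sum_{j\in V(\theta)}|u_j|\le144\lambda m/B. \tag{B.4}$$
Since $U\setminus E(\theta)\subseteq V(\theta)$, the first bound in (B.2) follows.

Next, $\psi(\theta)=Z(u-v)/\sqrt n$ for some $v$ supported on $E(\theta)$. The vector $u-v$ has at most $55m$ nonzero entries and agrees with $u$ on $U\setminus E(\theta)$. So (2.2) gives the second bound in (B.2).

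For (B.3), consider
$$F(\theta)=\langle u,z(\theta)\rangle.$$
This function is Lipschitz, because the residual is. The solution path is piecewise affine, as in [7]. Indeed, for a given sign vector the first-order conditions define a convex set of pairs $(\theta,\hat u)$. Thus $[1/2,1]$ splits into finitely many intervals on which the signs are constant. On each interval, $\hat u_E$ solves a nonsingular linear system whose right side is affine in $\theta$.

Inside such an interval, the residual has derivative $Zu+e_1-Z_E\hat u_E'$. This derivative is orthogonal to the columns of $Z_E$, because $z_E$ is constant. It therefore equals $P_E^\perp(Zu+e_1)$, and
$$\lambda F'(\theta)=\|\psi(\theta)\|_2^2+\langle\psi(\theta),e_1\rangle/\sqrt n.$$

Finally, $F(1)\le\|u\|_1$, and $u_jz_j(1/2)=|u_j|$ for $j\notin V(1/2)$. By (B.4),
$$F(1)-F(1/2)\le2\sum_{j\in V(1/2)}|u_j|\le288\lambda m/B.$$
This proves (B.3). ∎

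When $e_1=0$, (B.2) and (B.3) give
$$2\int_{1/2}^1M(\theta)\,d\theta\le1152m/B^3. \tag{B.5}$$
Taking $Z=X$, $u=\beta^*$, $e_0=e$ and $m=s$ proves Theorem 4.1. ∎

### B.3. Proof of Theorem 4.2

*Independence.* The Gaussian vectors $\epsilon+\omega_t-\bar\omega$ have cross-covariances
$$\Big\{\sigma^2+\bar\sigma^2\Big(1_{t=t'}-\frac1{T+1}\Big)\Big\}I_n=\bar\sigma^21_{t=t'}I_n.$$
Put $e_t=\theta_t(y_t-X\beta^*)$ for $t\le T$ and $e_{T+1}=\tilde y_{T+1}-X\beta^*$. Given all the $\theta_t$, these vectors are independent $N(0,\bar\sigma^2I_n)$. Hence all the $e_t$ and $\theta_t$ are mutually independent. The set $A_t$ is a function of $(e_i,\theta_i)_{i\le t}$.

For $t\le T$, Definition 3.1 holds with $r_t=\sqrt{T+1}/\theta_t$ and $\lambda_t=r_t\lambda$. The output is supported in $A_T$, so it satisfies (3.1) with $y_{T+1}=y$ and a sufficiently large $\lambda_{T+1}$.

*One stage.* Let $m_t=|S\setminus A_t|$ and $B=Ls^{1/(3T)}\ge17$. Define
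$$\mathcal E_t=\bigcap_{i\le t}\big\{\|X^\top P^\perp_{A_{i-1}}e_i\|_\infty/n\le\bar\lambda/2\big\}.$$
By independence, each event in this intersection fails with probability at most $2p\exp\{-\lambda^2/(8\sigma_n^2)\}\le1/p$. We show by induction that, on $\mathcal E_t$,
$$m_t\le m_{t-1}/2,\qquad|A_t|\le54\sum_{i<t}m_i\le108s. \tag{B.6}$$

Write $A=A_{t-1}$ and $Z=P_A^\perp X_{A^c}$. Minimizing over the unpenalized coordinates shows that $\theta_t\beta^t_{A^c}$ is a LASSO solution with design $Z$, response $\theta_tZ\beta^*_{A^c}+P_A^\perp e_t$ and level $\bar\lambda$.

For $v$ supported in $A^c$, we have $Zv=X(v-v')$ with $v'$ supported in $A$, and $\|Zv\|_2\le\|Xv\|_2$. Since $|A|\le108s$, the matrix $Z$ satisfies (2.2) for every $m\le s$.

If $m_{t-1}=0$, the LASSO solution is zero and $A_t=A_{t-1}$. Otherwise, Lemma 2.1 shows that at most $54m_{t-1}$ variables are added. By (B.2), $m_t\le144m_{t-1}/B^2\le m_{t-1}/2$. This proves (B.6).

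*Averaging.* The variable $\theta_t$ is independent of $A_{t-1}$, $e_t$ and $\mathcal E_t$ jointly. So (B.5) gives
$$\mathbb E[m_t1_{\mathcal E_t}]\le(1152/B^3)\,\mathbb E[m_{t-1}1_{\mathcal E_{t-1}}].$$
As $1152\le11^3$, Markov's inequality yields
$$\mathbb P(\mathcal E_T\cap\{m_T\ge1\})\le s(11/B)^{3T}=(11/L)^{3T}.$$

*Cleaning.* Condition on a set $A_T\supseteq S$ with $|A_T|\le108s$. The coefficient errors in step 3 are centered Gaussians with variance at most $2\bar\sigma^2/n$. With probability at least $1-1/p$, they are all at most $\bar\lambda$ in magnitude. Since $\beta_{\min}\ge17\bar\lambda$, the kept set is then $S$, and the output is $\beta^O$. ∎

### B.4. Proof of Theorem 4.3

Put $B=\beta_{\min}/\lambda\ge1$ and $\mathcal E=\{\|X^\top\epsilon\|_\infty/n\le\lambda/2\}$, so that $\mathbb P(\mathcal E^c)\le p^{-2}$. On $\mathcal E$, apply Lemma B.1 with $Z=X$, $u=\beta^*$, $m=s$, $e_0=0$ and $e_1=\epsilon$. By scale invariance, $E(\theta)$ is the support in the theorem. It has at most $54s$ elements.

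Let $\nu(\theta)=\|P_{E(\theta)\cup S}\epsilon\|_2/\sqrt n$. On $\mathcal E$,
$$|\langle\psi,\epsilon\rangle|/\sqrt n\le\|\psi\|_2\,\nu,\qquad\nu^2\le2\cdot55s\cdot\lambda^2/4\le28s\lambda^2.$$
We claim that, for each fixed $\theta$,
$$\mathbb P(\mathcal E\cap\{\nu(\theta)>\beta_{\min}/3\})\le4p^{-2}. \tag{B.7}$$

To prove this, let $z'$ be the analogue of $z(\theta)$ for an independent copy of $\epsilon$, and put $J=S\cup\{j:|z_j'|\ge3/4\}$. By Lemma 2.1, $|J|\le217s$ except with probability $p^{-2}$.

Each $z_j-z_j'$ has mean zero and is a $\sqrt2\sigma_n/\lambda$-Lipschitz function of a standard Gaussian vector. Therefore
$$\mathbb P(E(\theta)\not\subseteq J)\le\mathbb P(\|z-z'\|_\infty>1/4)\le2p\,e^{-\lambda^2/(64\sigma_n^2)}\le2p^{-2}.$$
Since $J$ is independent of $\epsilon$, we also have $\|P_J\epsilon\|_2\le\sigma(\sqrt{|J|}+2\sqrt{\log p})$ except with probability $p^{-2}$. Outside these three exceptional events,
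$$\nu\le15\sigma_n\sqrt s+\lambda/7\le\beta_{\min}/3.$$
This proves (B.7).

If $M(\theta)=0$, then $\psi=0$. Otherwise, $\|\psi\|_2\ge\beta_{\min}/\sqrt2$ by (B.2). So the integrand in (B.3) is at least $\|\psi\|_2^2/2$ when $\nu\le\beta_{\min}/3$. In every case it is at least $(\|\psi\|_2^2-\nu^2)/2$. On $\mathcal E$ we thus have
$$\frac{B^2\lambda^2}4\int_{1/2}^1M(\theta)\,d\theta\le\frac{288\lambda^2s}B+14s\lambda^2\int_{1/2}^11\{\nu(\theta)>\beta_{\min}/3\}\,d\theta.$$
Taking expectations and using (B.7), we obtain for uniform $\theta$
$$\mathbb E[M(\theta)1_{\mathcal E}]\le\frac{2304s}{B^3}+\frac{224s}{p^2}\le\Big(\frac{14}L\Big)^3+\frac{224}p.$$
Markov's inequality and the bound on $\mathbb P(\mathcal E^c)$ finish the proof. ∎

## Appendix C. Proofs in Section 5

The three parts of Theorem 5.1 share the construction in C.1 and the induction in C.2. The cells are specified in C.3 and C.4, and the proof is completed in C.5.

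### C.1. A tree of cells

Fix integers $K\ge1$, $R\ge2$ and $k_0\ge2$. The tree has a root $o$ at depth $0$, *cells* at depths $1,\dots,T$, and *leaves* at depth $T+1$. Each node of depth less than $T$ has $K$ children, one of each *type*. Each cell of depth $T$ has a single child, which is a leaf. Write $\pi(c)$ for the parent of a node $c$.

Put $\kappa=\delta/(4\sqrt{k_0})$ and, for $0\le t\le T$,
$$m_t=K^{T-t}R^{2(T+1-t)},\qquad\kappa_{t+1}=\kappa R/\sqrt{m_t}\le\kappa. \tag{C.1}$$
The root has no variables and each leaf has one. A cell of depth $t$ has $m_t$ clusters of $k_0$ variables. The total number of variables is
$$q\le2k_0(KR^2)^T. \tag{C.2}$$

Each cell $c$ of depth $t$ will be given a symmetric matrix $D_c$ with unit diagonal, and vectors $\tilde v_c,w_c,u_c$ indexed by its variables. With $v_c=D_c\tilde v_c$, they will satisfy
$$\|D_c-I\|_{\rm op}\le\delta/2,\quad\|v_c\|_\infty\le\kappa_t,\quad\|w_c\|_2=1,\quad\langle w_c,\tilde v_c\rangle=\langle u_c,v_c\rangle=0. \tag{C.3}$$
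For a leaf, set $D_c=1$, $v_c=\tilde v_c=\kappa_{T+1}=\kappa$ and $w_c=u_c=0$. Put $x_c=\langle w_c,u_c\rangle$. A number $x_o>0$ will be assigned to the root.

*The design.* Let $D$ be block diagonal with blocks $D_c$. Let $N$ have the block $v_cw_{\pi(c)}^\top$ in position $(c,\pi(c))$ for each node $c$ of depth at least $2$, and zeros elsewhere. Define
$$\Sigma=D-N-N^\top.$$
By (C.1), the children $c'$ of any node satisfy $\sum_{c'}\|v_{c'}\|_2^2\le k_0\kappa^2=\delta^2/16$. Hence $\|N\|_{\rm op}\le\delta/4$ and $\|\Sigma-I\|_{\rm op}\le\delta$. We will have $q\le s$, and we take
$$X=\begin{pmatrix}\sqrt n\,\Sigma^{1/2}&0\\0&W\end{pmatrix}.$$

To choose $W$, draw its $p-q$ columns independently and uniformly from the sphere of radius $\sqrt n$ in $\mathbb R^{n-q}$. By [17, Theorem 5.65], there are absolute constants $C_0,c_0$ such that, if $n-q\ge C_0\delta^{-2}d\log(ep/d)$, the restricted isometry constant of $W/\sqrt n$ of order $d$ is at most $\delta$ with probability at least $1-2e^{-c_0\delta^2(n-q)}$. Fix such a $W$. Then $X$ satisfies $\mathrm{RIP}(d,\delta)$.

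*The parameter.* Set $\beta^*=0$ outside the tree and
$$\beta_c^*=x_{\pi(c)}\tilde v_c+u_c. \tag{C.4}$$
Define $\ell_c(\beta)=\langle w_c,\beta_c\rangle$ for $c\ne o$, and $\ell_o(\beta)=x_o$. With sums over the children $c'$ of $c$, put
$$\rho_c=\sum_{c'}\langle v_{c'},\tilde v_{c'}\rangle,\qquad b_c=D_cu_c-\rho_cx_cw_c.$$
In both constructions below, $0\le\langle v_{c'},\tilde v_{c'}\rangle\le\|v_{c'}\|_2^2$, so $0\le\rho_c\le1/64$. The numbers $\rho_c$ do not depend on the vectors $u_c$.

By (C.3), $\ell_c(\beta^*)=x_c$ and $\sum_{c'}\langle v_{c'},\beta^*_{c'}\rangle=\rho_cx_c$. Write $\xi=X^\top(y_t-X\beta^*)/n$ for the noise at stage $t$. Substituting (C.4) gives, for every $\beta$,
$$\tfrac1nX_c^\top(y_t-X\beta)=b_c+\xi_c+\ell_{\pi(c)}(\beta)v_c-D_c\beta_c+w_c\sum_{c'}\langle v_{c'},\beta_{c'}\rangle. \tag{C.5}$$

### C.2. One level per stage

Call stage $t\le T$ *blocked* if the following two conditions hold.

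**(B1)** $\|b_c+\xi_c\|_\infty\le\lambda_t/2$ for every node $c\ne o$.

**(B2)** For every node of depth $t-1$ and every $a\in\mathbb R$, that node has a child $c$ for which the unique solution $\eta$ of
$$b_c+\xi_c+av_c-D_c\eta\in\lambda_t\partial\|\eta\|_1 \tag{C.6}$$
satisfies $\kappa_{t+1}|\langle w_c,\eta\rangle|\le\lambda_t/2$.

**Lemma C.1.** *If stages $1,\dots,T$ are blocked, then the variable of some leaf is not in $A_T$.*

*Proof.* We show that for each $t\le T$ some node of depth $t$ has no strict descendant with a variable in $A_t$. For $t=0$, take the root.

Let $\pi$ be such a node at time $t-1$. Apply (B2) with $a=\ell_\pi(\beta^t)$ to obtain a child $c$ and a vector $\eta$. Let $J$ consist of the variables of $c$ and its descendants.

Since $J\cap A_{t-1}=\emptyset$, condition (3.1) holds throughout $J$. Hold the coordinates outside $J$ at their values in $\beta^t$. Because $\Sigma_{JJ}$ is positive definite, these conditions determine $\beta_J^t$ uniquely. By (C.5), the outside coordinates enter only through $a$.

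Consider the vector equal to $\eta$ on $c$ and zero on the strict descendants of $c$. On $c$, it satisfies (3.1) by (C.6). On a child $c'$ of $c$, the right side of (C.5) is
$$b_{c'}+\xi_{c'}+\langle w_c,\eta\rangle v_{c'},$$
whose entries are at most $\lambda_t$ in magnitude by (B1) and (B2). On deeper nodes, (B1) suffices. This vector is therefore $\beta^t_J$, and $c$ has the required property at time $t$. ∎

In both constructions, the type of a cell includes a *gain* $g\in\{1,1/16\}$, and $\|v_c\|_\infty\le g\kappa_t$. If (B1) holds and $|a|\kappa_t<8\lambda_t$, then $\eta=0$ for any child with gain $1/16$. So we only need to verify (B2) when
$$|a|\kappa_t\ge8\lambda_t. \tag{C.7}$$

In what follows, we work on the event that, for every variable $j$ in the tree,
$$|X_j^\top\epsilon|/n\le\lambda/4,\qquad|X_j^\top\epsilon_t|/n\le\lambda/4\quad(1\le t\le T+1). \tag{C.8}$$
Since $\lambda_t\ge r_t\lambda$, this gives $\|\xi_c\|_\infty\le\lambda_t/4$ at stage $t$. Thus (B1) holds as soon as $\|b_c\|_\infty\le\lambda/4$ for all $c$.

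### C.3. Cells for parts (a) and (c)

Take $k_0=2$ and $D_c=I$. Within a cell, let $\mathbf 1$ be the vector of ones and let $f$ equal $(1,-1)$ on each cluster. The types at depth $t$ are the pairs $(\phi,g)\in\Phi_t\times\{1,1/16\}$, where
$$\Phi_t=\{\pm i/(8R):1\le i\le R\}\ \text{ in (a)},\qquad\Phi_t=\{\pm\lambda/(8\lambda_t)\}\ \text{ in (c)}.$$
So $K=4R$ in (a) and $K=4$ in (c).

With $\bar\phi=\sqrt{1-\phi^2}$, set
$$\tilde v_c=v_c=\frac{g\kappa_t}2(\bar\phi\mathbf 1-\phi f),\qquad w_c=\frac{\phi\mathbf 1+\bar\phi f}{\sqrt{2m_t}},\qquad u_c=\frac{\lambda(\phi\mathbf 1+\bar\phi f)}{8(1-\rho_c)}.$$
Since $|\phi|\le1/8$, the entries of $v_c$ lie in $[g\kappa_t/4,g\kappa_t]$, and (C.3) holds. Moreover,
$$b_c=\tfrac\lambda8(\phi\mathbf 1+\bar\phi f),\qquad\|b_c\|_\infty\le\|u_c\|_\infty\le\lambda/4,\qquad x_c\ge\lambda\sqrt{m_t}/8.$$
Set $x_o=\lambda\sqrt{m_0}/8$. By (C.1) and (C.4), every coefficient in the tree is at least
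$$\lambda(\kappa R/512-1/4). \tag{C.9}$$

In addition to (C.8), assume that
$$|\langle w_c,X_c^\top\epsilon_t\rangle|/n\le\lambda/4\quad\text{for all }t\le T\text{ and all cells }c\text{ of depth }t. \tag{C.10}$$
Under (C.7), put $\varsigma=\operatorname{sign}(a)$ and consider a child with gain $1$. Every entry of $\varsigma(b_c+\xi_c+av_c)$ is at least $3\lambda_t/2$. Hence $\eta=b_c+\xi_c+av_c-\varsigma\lambda_t\mathbf 1$, and
$$\langle w_c,\eta\rangle=\sqrt{2m_t}\,\lambda_t\Big(\frac\lambda{8\lambda_t}-\varsigma\phi\Big)+\langle w_c,\xi_c\rangle.$$
Since $0<\lambda/(8\lambda_t)\le1/8$, some $\phi\in\Phi_t$ makes the expression in parentheses at most $1/(8R)$ in magnitude. For that child,
$$\kappa_{t+1}|\langle w_c,\eta\rangle|\le\sqrt2\,\kappa\lambda_t/8+\lambda_t/4\le\lambda_t/2.$$
Thus all stages are blocked.

Take $R=\lfloor s^{1/(3T)}/3\rfloor$ in (a) and $R=\lfloor s^{1/(2T)}/4\rfloor$ in (c). Then $q\le s$ by (C.2). When $s\ge C^T$ with $C$ large enough, (C.9) gives the stated bounds on $\beta_{\min}$.

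### C.4. Cells for part (b)

Let $k$ be the smallest even integer with $k\ge4/\delta^2$, and put $k_0=k+1$ and $k'=1-1/k$. Each cluster has $k$ true variables and one null variable. The matrix $D_c$ is block diagonal over clusters, with blocks
$$\begin{pmatrix}I_k&\mathbf 1/k\\\mathbf 1^\top/k&1\end{pmatrix}.$$
So $\|D_c-I\|_{\rm op}=k^{-1/2}\le\delta/2$.

Let $\mathbf 1_{\rm true}$ and $\mathbf 1_{\rm null}$ be the indicators of the two kinds of variables. Let $f$ vanish on the nulls and equal $\pm k^{-1/2}$ on the true variables, with equally many signs of each kind in every cluster. Then $D_cf=f$ and $D_c\mathbf 1_{\rm true}=\mathbf 1$.

The types are the pairs $(\varsigma,g)\in\{\pm1\}\times\{1,1/16\}$, so $K=4$. Set
$$\tilde v_c=g\kappa_t\mathbf 1_{\rm true},\qquad v_c=g\kappa_t\mathbf 1,\qquad w_c=\frac{f-\varsigma\mathbf 1_{\rm null}}{\sqrt{2m_t}},\qquad u_c=\alpha f.$$
Then (C.3) holds. Writing $\rho=\rho_c$, we have
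$$x_c=\alpha\sqrt{m_t/2},\qquad b_c=\alpha(1-\rho/2)f+\varsigma(\alpha\rho/2)\mathbf 1_{\rm null}.$$

Choose $\alpha=\alpha_c\in[\sigma_n/3,\sigma_n]$ so that
$$\alpha(1-\rho/2)=\frac{\mathbb E(\alpha\rho/2+\zeta)_+}{k'},\qquad\zeta\sim N(0,k'\sigma_n^2). \tag{C.11}$$
Such an $\alpha$ exists by the intermediate value theorem. Indeed, $k\ge16$ and $\rho\le1/64$, so the right side stays in $[0.39\sigma_n,0.43\sigma_n]$ on this interval.

We have $\|b_c\|_\infty\le\sigma_n\le\lambda/4$, so (B1) holds. Set $x_o=\sigma_n\sqrt{m_0}$. By (C.4), the null coefficients are zero. All other coefficients in the tree are at least
$$\sigma_n(\kappa R/68-1). \tag{C.12}$$

*Solving (C.6).* The scheme is unperturbed, so $\xi=X^\top\epsilon/n$ at every stage, and $\xi_c\sim N(0,\sigma_n^2D_c)$. In cluster $i$, let $\tau_i$ be the inner product of $f$ and $\xi$. Let $\zeta_i$ be the null entry of $\xi$ minus the average of its true entries. Direct computation shows that all the $\tau_i$ and $\zeta_i$ in a cell are uncorrelated, with variances $\sigma_n^2$ and $k'\sigma_n^2$ respectively. They are jointly Gaussian and hence independent. Put
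$$\nu_i=\alpha\rho/2+\varsigma\zeta_i,\qquad\mu_i=(\nu_i)_+/k'.$$
The number $\varsigma\nu_i$ is the null entry of $b_c+\xi_c$ minus the average of its true entries. So $|\nu_i|\le\lambda_t$ by (B1).

Under (C.7), take the child of type $(\operatorname{sign}(a),1)$. We claim that, in cluster $i$, the solution of (C.6) is
$$\eta_{\rm null}=\varsigma\mu_i,\qquad\eta_j=(b_c)_j+\xi_j+a\kappa_t-\varsigma\lambda_t-\varsigma\mu_i/k\quad(j\text{ true}).$$
At a true variable, the left side of (C.6) equals $\varsigma\lambda_t$. The sign is correct because
$$\varsigma\eta_j\ge\{8-\tfrac12-1-(k-1)^{-1}\}\lambda_t>0.$$
At the null, the left side equals $\varsigma\{\lambda_t+\nu_i-(\nu_i)_+\}$. This has magnitude at most $\lambda_t$, and it equals $\varsigma\lambda_t$ whenever $\mu_i>0$. The claim follows.

Consequently, $\langle w_c,\eta\rangle=Y_c$, where
$$Y_c=\frac1{\sqrt{2m_t}}\sum_{i=1}^{m_t}\{\alpha(1-\rho/2)+\tau_i-\mu_i\}.$$
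This random variable is defined for every cell, and it depends on neither $a$ nor $\lambda_t$. It has mean zero by (C.11). It is a $2\sigma_n$-Lipschitz function of the standardized $\tau_i$ and $\zeta_i$. All stages are blocked if (C.8) holds and
$$|Y_c|\le\lambda/2\quad\text{for every cell }c. \tag{C.13}$$

Take $R=\lfloor s^{1/(2T)}/\sqrt{8k_0}\rfloor$. Then $q\le s$ by (C.2), and (C.12) gives the stated bound on $\beta_{\min}$ when $C$ is large enough.

### C.5. Completion of the proof of Theorem 5.1

Each inequality in (C.8), (C.10) or (C.13) fails with probability at most $2\exp\{-\lambda^2/(32\sigma_n^2)\}$. Each construction uses at most $(T+3)s\le5Ts$ of them. When they all hold, Lemma C.1 gives a leaf variable $j\in S\setminus A_T$.

Almost surely $\beta_j^O\ne0$, so $\beta^t\ne\beta^O$ for $t\le T$. Suppose that $\beta^{T+1}=\beta^O$. Since $X_j^\top(y-X\beta^O)=0$, conditions (3.1) and (C.8) would give
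$$\lambda_{T+1}=|X_j^\top(y_{T+1}-y)|/n\le(r_{T+1}+1)\lambda/4<\lambda_{T+1},$$
which is a contradiction. ∎

### C.6. Proof of Proposition 5.1

We first impose a further property on the random matrix $W$. For a unit vector $u$, $|W_j^\top u|$ is distributed as $\sqrt n|G_1|/\|G\|_2$, where $G\sim N(0,I_{n-q})$. We may assume $C\ge64$. For large $n$,
$$\mathbb P\big(|W_j^\top u|\ge\tfrac12\sqrt{\log p}\big)\ge\mathbb P\big(|G_1|\ge\sqrt{(\log p)/2}\big)-\mathbb P(\|G\|_2^2>2n)\ge p^{-1/3}-e^{-n/8}\ge p^{-1/2}.$$
By Chernoff's bound, more than $d$ columns satisfy this inequality, except with probability $e^{-\sqrt p/16}$.

The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^n$ points, and $\sqrt p\ge n^{3/2}$. A union bound therefore lets us choose $W$ so that, in addition to the restricted isometry property, every unit vector $u$ has more than $d$ columns with
$$|W_j^\top u|\ge\tfrac12\sqrt{\log p}-1\ge\tfrac25\sqrt{\log p}. \tag{C.14}$$

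Let $\epsilon_t'$ consist of the last $n-q$ coordinates of $\epsilon_t$. Its squared distance from the span of $d$ given columns of $W$ is $\sigma^2$ times a chi-squared variable with at least $n/2$ degrees of freedom. This distance is below $\sigma\sqrt n/2$ with probability at most $e^{-n/32}$. There are at most $p^d$ such spans. Hence, except with probability $Te^{-n/64}$, all these distances are at least $\sigma\sqrt n/2$ for all $t\le T$.

Suppose this event occurs and $|A_T|\le d$. For $t\le T$, the last $n-q$ coordinates of $y_t-X\beta^t$ then have norm at least $r_t\sigma\sqrt n/2$. Apply (C.14) to their direction, and choose one of the resulting columns outside $A_T$. Condition (3.1) for that column gives
$$\lambda_t\ge\frac1n\cdot\frac25\sqrt{\log p}\cdot\frac{r_t\sigma\sqrt n}2=r_t\lambda.$$

The floor therefore holds at stages $1,\dots,T$. The argument in C.2–C.4 is deterministic on the events (C.8), (C.10) and (C.13). The events used in each construction fail with total probability at most $10Ts\,p^{-1/800}$. When they hold, $S\not\subseteq A_T$. ∎
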